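# The Width and Existence of Bridge Formulae in CF-Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The γ-operator of Yamamoto, Ray and Inoue removes resolution from the generalisation phase of CF-induction by absorbing it into the choice of characteristic clauses. We ask how intricate these clauses can be. For function-free problems with at most $k$ variables per background clause, we prove that every non-tautological characteristic clause has treewidth less than $k$ once its redundant literals are removed. The background theory may be non-Horn, with predicates of any arity. The bound is tight, and it extends results known for Datalog and monadic disjunctive Datalog. We also show that the completeness theorems for CF-induction are false when characteristic clauses are defined by ordinary subsumption. A set of permitted literals guarantees a bridge formula for every solvable problem exactly when none of them contains two distinct variables. Counting literals in the subsumption test restores the guarantee.

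**Keywords:** CF-induction, characteristic clause, treewidth, disjunctive Datalog, partite construction.

## 1 Introduction

Explanatory induction seeks a hypothesis $H$ that is consistent with a background theory $B$ and, together with $B$, entails the examples $E$. CF-induction [11] searches for $H$ through a *bridge formula* $CC$ satisfying

$$B\wedge\overline E\ \models\ CC\ \models\ \neg H.$$

The members of $CC$ are instances of *characteristic clauses*, the most general consequences of $B\wedge\overline E$ that can be written with a permitted set of literals.

Yamamoto, Ray and Inoue [18] replace the second entailment by their γ-operator, which can enlarge or discard clauses but cannot resolve them. Their justification is that any resolvent one might need is subsumed by a characteristic clause, which can be put into $CC$ at the start [18, Lemma 1]. All the work of resolution thus passes to the selection of $CC$. This raises the question studied here: *how intricate can the selected clauses be?*

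For function-free Horn theories, consequences come from unfolding proof trees, so their variables are linked in a tree-like way. Reasoning by cases destroys this argument. A theory of graph colouring with two variables per clause has a consequence for every uncolourable graph, however densely connected.

Our main result is that this extra structure never appears in a characteristic clause. If the problem is function-free and each clause of $B$ has at most $k$ variables, then every non-tautological characteristic clause without redundant literals has treewidth less than $k$ (Theorem 3). The bound is independent of the examples, the permitted literals and the number of clauses in $B$. A finer version bounds the overlaps in the tree decomposition by the arity of the predicates that occur with both signs. In particular, a theorem of Feier, Kuusisto and Lutz [5] on monadic disjunctive Datalog extends to all arities.

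The bound also shows that resolution cannot always be absorbed into $CC$: some consequences are subsumed by no characteristic clause. In fact, under the definitions of [18], the problem

$$B=\{\,p(x,x)\wedge p(x,y)\supset p(y,y)\,\},\qquad E=\{\,p(b,b)\,\}\tag{1}$$

has no bridge formula, even when all literals are permitted. Hence not even $H=E$ can be derived. Theorem 5 determines the sets of permitted literals for which this can happen, and gives a remedy.

Section 2 fixes the definitions and states two combinatorial theorems from the literature. Section 3 builds the Ramsey-type objects needed for the main proof. Section 4 treats the width and the existence of bridge formulae. Earlier work is compared in Section 5, and Section 6 lists open questions.

## 2 Background

### 2.1 Notation and Terminology

We work in first-order logic without equality, with at least one constant. Clauses are finite sets of literals, and theories are finite sets of clauses. *Function-free* expressions may contain constants. The set of variables of $C$ is $\mathrm{var}(C)$.

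We write $C\succeq D$, and say that $C$ *subsumes* $D$, if $C\theta\subseteq D$ for some substitution $\theta$. The subsumption is *proper* if $D\not\succeq C$. A clause is *condensed* if it subsumes no proper subset of itself. Every clause is equivalent under subsumption to a condensed subset of itself.

A *tree decomposition* of a finite graph assigns a set of vertices, called a *bag*, to each node of a finite tree. Each edge of the graph must lie in a bag, and the nodes whose bags contain a given vertex must form a non-empty subtree. Every clique then lies in a bag.

Throughout, $0\le\ell\le k$ are integers.

**Definition 1 (Width).** *A graph has width $(\ell,k)$ if it has a tree decomposition in which each bag has at most $k$ vertices and adjacent bags share at most $\ell$. The graph of a clause $C$ has vertex set $\mathrm{var}(C)$, with two variables adjacent when they occur in a common literal. A clause has width $(\ell,k)$ if its graph does.*

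This property passes to subgraphs. Width $(k,k)$ means treewidth less than $k$.

For a finite non-empty alphabet $\Omega$, a *line* of length $n$ is a word $\lambda\in(\Omega\cup\{*\})^n$ containing at least one $*$. Replacing every $*$ by $\omega\in\Omega$ gives the word $\lambda[\omega]$.

**Theorem 1 (Hales–Jewett [7]).** *For all $\Omega$ and $m$ there is an $n$ such that every $m$-colouring of $\Omega^n$ is constant on $\{\lambda[\omega]:\omega\in\Omega\}$ for some line $\lambda$.*

A *separation* of a graph $\Gamma$ is a pair $(U,U')$ with $U\cup U'=V(\Gamma)$ and no edge between $U\setminus U'$ and $U'\setminus U$. Its *order* is $|U\cap U'|$. Write $(U,U')\le(Z,Z')$ if $U\subseteq Z$ and $U'\supseteq Z'$.

A *star* is a set of separations in which any two distinct members $(U,U')$ and $(Z,Z')$ satisfy $(U,U')\le(Z',Z)$. Its *interior* is the intersection of the second components of its members, or $V(\Gamma)$ if it is empty.

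**Theorem 2 (Diestel–Oum [3]).** *If $\Gamma$ does not have width $(\ell,k)$, there is a set $\tau$ of separations of order at most $\ell$ such that:*

1. *for each separation $(U,U')$ of order at most $\ell$, exactly one of $(U,U')$ and $(U',U)$ is in $\tau$;*
2. *if $(U,U')$ has order at most $\ell$, $(U,U')\le(Z,Z')\in\tau$ and $(U,U')\ne(Z',Z)$, then $(U,U')\in\tau$;*
3. *every star included in $\tau$ has more than $k$ vertices in its interior.*

This is Theorem 9.3 of the extended version of [3], with its parameters $k$ and $w$ set to $\ell+1$ and $k+1$.

### 2.2 CF-Induction

We use the definitions of [18], which build on [10,11]. As in the theorems of [18], a *production field* $\mathcal P=\langle\mathbf L\rangle$ is given by a set $\mathbf L$ of literals closed under instantiation, with no further condition.

The consequences of $\Sigma$ whose literals all lie in $\mathbf L$ form the set $Th_{\mathcal P}(\Sigma)$. Those not properly subsumed by another member are the *characteristic clauses*, and they form $Carc(\Sigma,\mathcal P)$. The complement $\overline E$ is the Skolemised clausal form of $\neg E$, and it is ground.

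A *hypothesis* for $B$, $E$ and $\mathcal P$ is a theory $H$ such that $B\wedge H$ is consistent, $B\wedge H\models E$, and the complement of every literal of $H$ lies in $\mathbf L$.

**Definition 2 (Bridge formula [11,18]).** *A bridge formula is a finite set of instances of members of $Carc(B\wedge\overline E,\mathcal P)$ that includes an instance of a member of $Carc(B\wedge\overline E,\mathcal P)\setminus Carc(B,\mathcal P)$.*

Both versions of CF-induction begin by choosing a bridge formula. A *γ-step* replaces one clause by finitely many supersets of it, possibly none. We write $S\vdash_\gamma^*T$ if finitely many γ-steps lead from $S$ to $T$.

**Lemma 1.** *$S\vdash_\gamma^*T$ iff every clause of $T$ includes a clause of $S$.*

*Proof.* Necessity follows by induction on the number of steps. For sufficiency, take the clauses $D\in S$ in turn, and replace each by all clauses of $T$ that include it. A clause of $T$ that is removed in such a step is put back by the same step. The final theory is therefore $T$. □

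## 3 Constructing Thin Pictures

To show that a wide consequence is not characteristic, we must produce a strictly more general consequence. We shall do so by splitting each variable into many copies. The copies must be joined richly enough to preserve entailment, yet so sparsely that the original clause cannot be found among them. This section constructs the pattern of joins by the partite method of Nešetřil and Rödl [14].

We begin with a lemma about graphs. Let $Y$ be a set of vertices of $\Gamma$. For a component $W$ of $\Gamma-Y$, let $N(W)\subseteq Y$ be its set of neighbours. For a set $J$ of such components, obtain $\Gamma_J$ by deleting each $W\in J$ and making its neighbourhood $N(W)$ a clique.

**Lemma 2.** *Suppose that $\Gamma$ does not have width $(\ell,k)$ and that $|Y|\le\ell$. Then $\Gamma-Y$ has a component $W^*$ such that no $\Gamma_J$ with $W^*\notin J$ has width $(\ell,k)$.*

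*Proof.* Take $\tau$ from Theorem 2. The separations

$$s_W=(W\cup N(W),\ V(\Gamma)\setminus W)$$

have order at most $\ell$ and form a star with interior $Y$. By (3) and (1), the reverse of some $s_{W^*}$ is in $\tau$. Every other $s_W$ lies below this reverse, so it is in $\tau$ by (2).

Suppose that $W^*\notin J$ and that $\Gamma_J$ has a decomposition of width $(\ell,k)$. For each $W\in J$, choose a bag containing the clique $N(W)$, and attach to it a new leaf with bag $W\cup N(W)$. This gives a tree decomposition of $\Gamma$ in which adjacent bags share at most $\ell$ vertices.

Each edge of the tree determines a separation of order at most $\ell$, by taking the unions of the bags on its two sides. Direct the edge towards the side $U'$ for which $(U,U')\in\tau$. Some node has no outgoing edge. It is not a new leaf, since $s_W\in\tau$ for $W\in J$.

The separations directed towards this node form a star in $\tau$ whose interior is the node's bag. That bag has at most $k$ vertices, contradicting (3). □

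**Definition 3 (Picture).** *A picture over a finite set $V$ is a finite family $Q$ of finite sets, closed under subsets, together with a map $\pi:\bigcup Q\to V$ that is injective on each member of $Q$.*

The members of $Q$ are its *faces*, and their elements are its *vertices*. A face $e$ lies *over* $\pi(e)$. For $y\in\pi(e)$, its vertex over $y$ is $e(y)$. For $Y\subseteq\pi(e)$, its subface over $Y$ is $e|_Y$. A *morphism* of pictures is a map of vertices that preserves $\pi$ and sends faces to faces.

Two vertices are adjacent if they share a face. A set of vertices is *transversal* if $\pi$ is injective on it. A picture is *thin* if every transversal set induces a graph of width $(\ell,k)$.

**Lemma 3.** *Let $Q$ be a thin picture over $V$, let $Y\subseteq V$ with $|Y|\le\ell$, and let $m\ge1$. There is a thin picture $Q'$ over $V$ with the following property. For every $m$-colouring of its faces, some morphism $Q\to Q'$ sends all faces over $Y$ to faces of one colour.*

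*Proof.* Let $\Omega$ be the set of faces of $Q$ over $Y$. If $|\Omega|\le1$, take $Q'=Q$. Otherwise take $n$ from Theorem 1.

(a) *Construction.* For each line $\lambda$ of length $n$, define a map $f_\lambda$ on the vertices of $Q$. If $\pi(u)\notin Y$, let $f_\lambda(u)$ be the tagged copy $\langle\lambda,u\rangle$. If $\pi(u)=y\in Y$, let

$$f_\lambda(u)=(u_1,\dots,u_n),\qquad u_i=\begin{cases}u&\text{if }\lambda_i=*,\\ \lambda_i(y)&\text{if }\lambda_i\in\Omega.\end{cases}$$

Put $\pi(f_\lambda(u))=\pi(u)$, and let $Q'$ consist of all the sets $f_\lambda(e)$ with $e\in Q$. Then $Q'$ is a picture, and each $f_\lambda$ is a morphism.

(b) *Colourings.* For $w\in\Omega^n$, put $e_w=\{(w_1(y),\dots,w_n(y)):y\in Y\}$. We have $f_\lambda(\omega)=e_{\lambda[\omega]}$ for all $\omega\in\Omega$, so every $e_w$ is a face. Give $w$ the colour of $e_w$. Theorem 1 supplies a line $\lambda$ for which $f_\lambda$ is the required morphism.

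(c) *Thinness.* Suppose that a transversal set of $Q'$ induces a graph $\Gamma$ that does not have width $(\ell,k)$. Let $Y'$ be its set of vertices over members of $Y$, so $|Y'|\le\ell$. Adjacent vertices outside $Y'$ have the same tag. Hence each component $W$ of $\Gamma-Y'$ has a single tag $\lambda^W$.

Take $W^*$ from Lemma 2. Choose $i$ with $\lambda^{W^*}_i=*$, and let $J=\{W:\lambda^W_i\ne*\}$. Then $\Gamma_J$ does not have width $(\ell,k)$.

Map the vertices of $\Gamma_J$ to vertices of $Q$ by

$$g(\langle\lambda,u\rangle)=u,\qquad g((u_1,\dots,u_n))=u_i.$$

Since $g$ preserves $\pi$, it is injective and its image is transversal. We check that it preserves adjacency.

First consider an edge of $\Gamma_J$ inherited from $\Gamma$. It has the form $\{f_\lambda(u),f_\lambda(v)\}$ with $\{u,v\}\in Q$. If $\lambda_i=*$, then $g$ sends it to $\{u,v\}$. If $\lambda_i=\omega\in\Omega$, then all vertices tagged $\lambda$ have been deleted. Both ends therefore lie in $Y'$, and $g$ sends them into the face $\omega$.

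Next consider an edge added inside $N(W)$, where $W\in J$. Each $z\in N(W)$ is adjacent to a vertex tagged $\lambda^W$, so $z=f_{\lambda^W}(v)$ for some $v$ with $\pi(v)\in Y$. Thus $g$ sends all of $N(W)$ into the single face $\lambda^W_i$.

It follows that $\Gamma_J$ is isomorphic to a subgraph of a graph induced by a transversal set of $Q$. This contradicts the thinness of $Q$. □

**Proposition 1.** *For every finite $V$ and $m\ge1$ there is a thin picture $Q$ over $V$ with the following property. For every $m$-colouring $\chi$ of its faces, one can choose a face $e_X$ over each $X\subseteq V$ with $|X|\le k$, so that*

$$\chi(e_X|_Y)=\chi(e_Y)\qquad\text{whenever }Y\subseteq X\text{ and }|Y|\le\ell.\tag{2}$$

*Proof.* Let $Q_0$ consist of pairwise disjoint faces $d_X$, one over each $X$ with $|X|\le k$, together with their subsets. Its components have at most $k$ vertices, so it is thin.

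List the subsets of $V$ of size at most $\ell$ as $Y_1,\dots,Y_r$. Obtain $Q_j$ from $Q_{j-1}$ and $Y_j$ by Lemma 3, and put $Q=Q_r$.

Given $\chi$, choose a morphism $Q_{r-1}\to Q_r$ as in Lemma 3. Pull the colouring back along it, and continue in this way down to $Q_0$. For each $j$, the composite $f:Q_0\to Q$ sends all faces over $Y_j$ to faces of one colour. Take $e_X=f(d_X)$. □

## 4 Width and Existence of Bridge Formulae

Section 4.1 turns Proposition 1 into a bound on characteristic clauses. Section 4.2 examines whether there are enough of these clauses for CF-induction.

### 4.1 The Width of Characteristic Clauses

In this subsection the language is function-free, except in Example 1.

**Definition 4 ($(\ell,k)$-theory).** *A function-free theory $\Sigma$ is an $(\ell,k)$-theory if:*

1. *each of its clauses has at most $k$ variables;*
2. *whenever an atom $A$ and its negation are both instances of literals occurring in $\Sigma$, the atom $A$ has at most $\ell$ variables.*

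For $\ell=k$, the second condition follows from the first. It also holds if all predicates that occur with both signs have arity at most $\ell$. Since $\overline E$ is ground, $B\wedge\overline E$ is an $(\ell,k)$-theory whenever $B$ is.

**Lemma 4.** *Let $C$ be a non-tautological consequence of an $(\ell,k)$-theory $\Sigma$. There are a consequence $C'$ of $\Sigma$ and a substitution $\pi:\mathrm{var}(C')\to\mathrm{var}(C)$ such that:*

1. *for every $L\in C'$, the literal $L\pi$ is a variant of $L$ and belongs to $C$;*
2. *every subset of $C'$ on whose variables $\pi$ is injective has width $(\ell,k)$.*

*Proof.* Put $V=\mathrm{var}(C)$. Let $\Delta$ be a finite non-empty set of constants containing those of $\Sigma$ and $C$. Let $\mathcal A$ be the finite set of atoms with predicates from $\Sigma$ or $C$ and arguments from $V\cup\Delta$.

Take $Q$ and $\pi$ from Proposition 1 with $m=2^{|\mathcal A|}$, and regard the vertices of $Q$ as new variables. For a face $e$, let $\sigma_e$ be the substitution $y\mapsto e(y)$ on $\pi(e)$. Define

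$$C'=\{L\sigma_e : e\in Q,\ L\in C,\ \mathrm{var}(L)\subseteq\pi(e)\}.$$

Property 1 holds by construction, and property 2 holds because $Q$ is thin. It remains to prove that $\Sigma\models C'$.

Suppose not. Treating the vertices of $Q$ as constants, we obtain a Herbrand model $M$ of $\Sigma$, over those vertices and $\Delta$, in which every literal of $C'$ is false. Colour each face $e$ by the set

$$\chi(e)=\{A\in\mathcal A:\mathrm{var}(A)\subseteq\pi(e)\text{ and }M\models A\sigma_e\}.$$

Choose faces $e_X$ satisfying (2), and write $\sigma_X$ for $\sigma_{e_X}$. Define a Herbrand interpretation $I$ over $V\cup\Delta$ by giving each $A\in\mathcal A$ a value as follows.

- (i) If $A$ has at most $\ell$ variables, use the value of $A\sigma_{\mathrm{var}(A)}$ in $M$.
- (ii) Otherwise, if $A$ or $\neg A$ belongs to $C$, make that literal false. This is unambiguous because $C$ is not a tautology.
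- (iii) In the remaining case, at most one of $A$ and $\neg A$ is an instance of a literal of $\Sigma$, by Definition 4. Make that literal true, or choose arbitrarily if there is none.

Every $L\in C$ is false in $I$. In case (i) this holds because $L\sigma_{\mathrm{var}(L)}\in C'$, and in case (ii) it holds by definition.

Now let $K$ be an instance over $V\cup\Delta$ of a clause of $\Sigma$, and put $X=\mathrm{var}(K)$. Then $|X|\le k$ and $M\models K\sigma_X$. Choose $L\in K$ with $M\models L\sigma_X$. We claim that $I\models L$.

If $L$ has at most $\ell$ variables, the claim follows from (2) with $Y=\mathrm{var}(L)$. Otherwise, observe that $L\notin C$, since $L\in C$ would put the true literal $L\sigma_X$ in $C'$. So in case (ii) it is the complement of $L$ that belongs to $C$, and $L$ is true. In case (iii), $L$ is true because it is an instance of a literal of $\Sigma$.

Thus $I$ is a model of $\Sigma$ that falsifies $C$, a contradiction. □

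**Theorem 3 (Width).** *Let $\Sigma$ be an $(\ell,k)$-theory and $\mathcal P=\langle\mathbf L\rangle$ a function-free production field. Every condensed non-tautological member of $Carc(\Sigma,\mathcal P)$ has width $(\ell,k)$. In particular, this holds for $\Sigma=B\wedge\overline E$ whenever $B$ is an $(\ell,k)$-theory and $E$ is function-free.*

*Proof.* Let $C$ be such a clause, and take $C'$ and $\pi$ from Lemma 4. The literals of $C'$ are variants of literals of $C$, so $C'\in Th_{\mathcal P}(\Sigma)$. Also $C'\succeq C$. Since $C$ is characteristic, $C\theta\subseteq C'$ for some $\theta$.

Then $C\theta\pi\subseteq C$, and equality holds because $C$ is condensed. Hence $\theta\pi$ permutes $\mathrm{var}(C)$. It follows that $C\theta$ is a variant of $C$ and that $\pi$ is injective on its variables. Property 2 of Lemma 4 completes the proof. □

Repeating the construction gives a local form of the bound for arbitrary consequences.

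**Theorem 4.** *Let $C$ be a non-tautological consequence of an $(\ell,k)$-theory, and let $n\ge1$. There is a consequence $C_n\succeq C$ with the following property. If $D\succeq C_n$ and $D$ has at most $n$ variables, then $D\succeq D'\succeq C$ for some clause $D'$ of width $(\ell,k)$.*

*Proof.* Put $C_0=C$, and obtain $C_j$ and $\pi_j$ from $C_{j-1}$ by Lemma 4. Each $C_j$ subsumes $C$, so none is a tautology.

Given $D\theta\subseteq C_n$, put $D_n=D\theta$ and $D_{j-1}=D_j\pi_j$. The numbers $|\mathrm{var}(D_n)|\ge\dots\ge|\mathrm{var}(D_0)|$ are either all zero or all between $1$ and $n$. Two consecutive ones are therefore equal, so some $\pi_j$ is injective on $\mathrm{var}(D_j)$. Since $D_j\subseteq C_j$, we may take $D'=D_j$. □

The next result shows that Theorem 3 is tight. For negative clauses, non-Horn theories provide exactly the same possible characteristic clauses as Horn theories.

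**Proposition 2.** *Let $C$ be a condensed negative clause with literals in $\mathbf L$, and allow theories to use new predicates. The following are equivalent:*

1. *$C$ is a characteristic clause of some $(\ell,k)$-theory;*
2. *$C$ is a characteristic clause of some Horn $(\ell,k)$-theory;*
3. *$C$ has width $(\ell,k)$.*

*Proof.* Statement 2 implies 1, and 1 implies 3 by Theorem 3. For the remaining implication we use the standard translation into Datalog (see [2]).

Root a decomposition of width $(\ell,k)$, and place each literal of $C$ at a node whose bag contains its variables. For each non-root node $t$, introduce an atom $a_t(\bar x_t)$, where $a_t$ is new and $\bar x_t$ lists the variables shared with the parent's bag. The clause for a node $t$ consists of the literals placed there, the literals $\neg a_s(\bar x_s)$ for its children $s$, and $a_t(\bar x_t)$ unless $t$ is the root. These clauses form a Horn $(\ell,k)$-theory $\Sigma$, and resolving away the new atoms yields $C$.

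Every model of $C$ expands to a model of $\Sigma$: let $a_t$ hold of the values that extend to an assignment falsifying all literals placed at or below $t$. Hence a consequence $D$ of $\Sigma$ that subsumes $C$ is a negative clause entailed by $C$. As $C$ has no self-resolvents, the Subsumption Theorem [15] gives $C\succeq D$. So $C$ is characteristic. □

*Example 1.* Theorem 3 fails with function symbols, even for definite clauses with at most three variables. Let $\Sigma$ consist of

$$\begin{aligned}
&all(x,nil), && edge(x,y)\wedge all(x,z)\supset all(x,cons(y,z)),\\
&list(nil,0), && all(x,z)\wedge list(z,u)\supset list(cons(x,z),s(u)),\\
& && list(z,u)\supset size(u).
\end{aligned}$$

Permit the negative $edge$ literals and the positive $size$ literals, and put

$$C_n=\{\neg edge(x_i,x_j):1\le i<j\le n\}\cup\{size(s^n(0))\}.$$

Given some $edge$ facts, $\Sigma$ derives $size(t)$ exactly when $t=s^m(0)$ and there are terms $t_1,\dots,t_m$ with $edge(t_i,t_j)$ for all $i<j$. So a permitted clause is a consequence iff some $C_m$ subsumes it. Since $C_m\succeq C_n$ forces $m=n$, every $C_n$ is characteristic. For $n\ge2$, the clause $C_n$ is condensed and its graph is complete on $n$ vertices.

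We give two applications of Theorem 3.

**Corollary 1.** *Fix $k$. Suppose we are given a function-free theory $G$ and a finite set $S$ of condensed characteristic clauses of a $(k,k)$-theory. One can decide in polynomial time whether $G$ is γ-derivable from some finite set of instances of members of $S$.*

*Proof.* By Lemma 1, we must test whether each clause of $G$ is subsumed by a member of $S$. A tautology in $S$ is equivalent to any complementary pair that it contains, so it has just two literals. Every other member has treewidth less than $k$, and subsumption by such clauses can be tested in polynomial time [1,2]. □

**Corollary 2.** *Let $\Pi$ be a Boolean disjunctive Datalog program, without negation or equality, with at most $k$ variables per rule and intensional predicates of arity at most $\ell$. If $\Pi$ is equivalent to a finite union of conjunctive queries, it is equivalent to one whose members have width $(\ell,k)$.*

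*Proof.* Negate the queries, condense the resulting clauses, and discard subsumed clauses one at a time. A negative extensional clause follows from $\Pi\wedge\neg goal$ iff one of the remaining clauses subsumes it. These clauses are therefore characteristic when the negative extensional literals are permitted. Apply Theorem 3. □

### 4.2 When Bridge Formulae Exist

The proof of [18, Lemma 1] assumes that every member of $Th_{\mathcal P}(\Sigma)$ is subsumed by a characteristic clause. Theorem 3 is incompatible with this assumption.

*Example 2.* Permit all function-free literals. Let $E=\{clash\}$, and let $B$ be the $(1,2)$-theory

$$\begin{aligned}
&red(x)\vee blue(x),\\
&edge(x,y)\wedge red(x)\wedge red(y)\supset clash,\\
&edge(x,y)\wedge blue(x)\wedge blue(y)\supset clash.
\end{aligned}$$

Bridge formulae exist, for instance $\{\neg clash\}$. The theory $H=\{edge(a,b),edge(b,c),edge(c,a)\}$ is a hypothesis, and $\overline H$ consists of one clause $K$.

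Suppose that a condensed characteristic clause $D$ subsumes $K$. Then $D$ contains only negative $edge$ literals, none with equal arguments. It has no constants, because replacing them by new variables would give a consequence that properly subsumes it.

By Theorem 3, the graph of $D$ is a forest. A proper two-colouring of this forest gives a model of $B\wedge\neg clash$ that falsifies $D$, a contradiction. By Lemma 1, no bridge formula satisfies $CC\vdash_\gamma^*\overline H$.

There is a second obstacle, which arises even for Horn theories: consequences of small width may become more general without end. The next theorem locates the failure exactly. Function symbols are now allowed.

**Theorem 5 (Existence).** *Let $\mathcal P=\langle\mathbf L\rangle$.*

1. *Suppose that every literal in $\mathbf L$ has at most one variable. For all $B$ and $E$ and every hypothesis $H$, there are a bridge formula $CC$ and a finite set $H'$ of ground instances of clauses of $H$ such that $CC\vdash_\gamma^*\overline{H'}$. In particular, $H\models\neg CC$. If $H$ is ground, one can take $H'=H$.*
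2. *Suppose that some literal in $\mathbf L$ has two distinct variables. There are a single three-literal clause $B$ and a ground literal $E$ such that $E$ itself is a hypothesis but no bridge formula exists.*
3. *The conclusion of part 1 holds for every $\mathbf L$ if characteristic clauses are defined using the relation "$C\succeq D$ and $|C|\le|D|$" in place of subsumption.*

*Proof of 1.* Put $\Sigma=B\wedge\overline E$. We first show that every $K\in Th_{\mathcal P}(\Sigma)$ is subsumed by a characteristic clause.

A literal has finitely many generalisations up to renaming. A permitted clause subsuming $K$ splits into ground literals of $K$ and variable-disjoint blocks with one variable each. Up to renaming there are finitely many possible blocks, and repeated blocks are redundant. So the permitted consequences subsuming $K$ fall into finitely many classes under subsumption equivalence. A maximally general one is characteristic.

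By Herbrand's theorem, $\Sigma\wedge H'$ is unsatisfiable for some finite set $H'$ of ground instances of clauses of $H$. For ground $H$, take $H'=H$. Each $K\in\overline{H'}$ lies in $Th_{\mathcal P}(\Sigma)$, so there are a characteristic clause $D_K$ and a substitution $\theta_K$ with $D_K\theta_K\subseteq K$. Let $CC$ consist of the clauses $D_K\theta_K$. Lemma 1 gives $CC\vdash_\gamma^*\overline{H'}$.

If every $D_K$ were in $Carc(B,\mathcal P)$, then $B\models\neg H'$, contrary to the consistency of $B\wedge H$. Thus $CC$ is a bridge formula.

*Proof of 2.* By instantiation, $\mathbf L$ contains a literal $N(x,y)$ whose variables are exactly $x$ and $y$. An instance $N(s,t)$ determines $s$ and $t$. Let $M(s,t)$ be its complement, let $b$ be a constant, and put

$$B=N(x,x)\vee N(x,y)\vee M(y,y),\qquad E=M(b,b).$$

Making every $M(s,t)$ true satisfies $B\wedge E$, so $E$ is a hypothesis. Put $\Sigma=B\wedge N(b,b)$. For a term $t$, an integer $n\ge1$ and new variables $x_i$, define

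$$R_n(t)=\{N(x_1,x_1)\}\cup\{N(x_i,x_{i+1}):1\le i<n\}\cup\{N(x_n,t)\}.$$

Both $R_n(t)\cup\{M(t,t)\}$ and $R_n(b)$ are consequences of $\Sigma$.

Let $K\in Th_{\mathcal P}(\Sigma)$ be non-tautological, and treat its variables as constants. Let $T$ be the set of terms $t$ such that, for some $n$, a substitution for $x_1,\dots,x_n$ maps $R_n(t)$ into $K$. Define a Herbrand interpretation in which

$$M(s,t)\text{ is true}\iff N(s,t)\in K\ \text{ or }\ s=t\in T.$$

Give all other atoms values that falsify the remaining literals of $K$.

If $M(s,s)$ is true, then $s\in T$. If $M(s,t)$ is also true, then $t\in T$. So this interpretation satisfies $B$. As $\Sigma\models K$, it must either falsify $N(b,b)$ or satisfy a literal of $K$. In the first case, $b\in T$. In the second, $M(t,t)\in K$ for some $t\in T$, since $K$ is not a tautology.

In the first case put $t=b$ and $D_j=R_j(b)$ for all $j\ge1$. In the second put $D_j=R_j(t)\cup\{M(t,t)\}$. Either way, every $D_j$ lies in $Th_{\mathcal P}(\Sigma)$, and $D_n\succeq K$ for some $n$.

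The substitution $x_1\mapsto x_1$, $x_{i+1}\mapsto x_i$ shows that $D_{n+1}\succeq D_n$. Conversely, suppose that $D_n\theta\subseteq D_{n+1}$. Then $t\theta=t$ and $x_1\theta=x_1$, and by induction $x_i\theta\in\{x_1,\dots,x_i\}$. But $N(x_n\theta,t)\in D_{n+1}$ requires $x_n\theta=x_{n+1}$, which is impossible. Hence $D_{n+1}$ properly subsumes $D_n$, and therefore $K$.

Every characteristic clause of $\Sigma$ is thus a tautology. Each lies in $Th_{\mathcal P}(B)\subseteq Th_{\mathcal P}(\Sigma)$, so it is also characteristic for $B$. Definition 2 cannot be satisfied.

*Proof of 3.* Up to renaming, only finitely many clauses with at most $|K|$ literals subsume $K$. Among those that are permitted consequences, one that is maximally general in the modified relation is characteristic in the modified sense. The rest of the proof of part 1 is unchanged. □

Problem (1) is the case $N(x,y)=\neg p(x,y)$. It refutes Theorems 2, 4, 5 and 7 of [18] as they are stated there; the first of these is quoted from [11]. Soundness is unaffected.

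The remedy in part 3 gives up the width bound. Replace the constants of the triangle clause in Example 2 by variables. The colouring argument there shows that no consequence of width $(1,2)$ subsumes the resulting clause. So any notion of characteristic clause that covers all consequences must violate Theorem 3.

## 5 Related Work

For Horn theories, Theorem 3 comes down to the familiar fact that Datalog unfoldings have bounded treewidth [4]. Dalmau, Kolaitis and Vardi [2] relate the treewidth of the core of a conjunctive query to the number of variables needed to define it in Datalog. Proposition 2 shows that disjunction saves no variables.

The closest non-Horn result we know is due to Feier, Kuusisto and Lutz [5, Theorem 5.1]. They prove that a first-order rewritable Boolean monadic disjunctive Datalog program with $k$ variables per rule can be rewritten as a union of conjunctive queries of width $(1,k)$. For these programs, first-order rewritability coincides with rewritability into such unions [5, Proposition 4.1], so this is the case $\ell=1$ of Corollary 2. Their method passes to finite-domain constraint satisfaction and structures of high girth, following Feder and Vardi [4]. Guzmán-Pro [6] applies high-girth methods to guarded theories. Theorem 3 needs no monadicity, guardedness or rewritability, and it covers clauses with literals of both signs. For example, it applies to theories that axiomatise an auxiliary total preorder.

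The method of Section 3 is borrowed from structural Ramsey theory. The amalgamation in Lemma 3 is that of Nešetřil and Rödl [14]. Iterating it to obtain locally tree-like structures, as in Theorem 4, follows Hubička and Nešetřil [9]; see also [8, Theorem 6.11]. Rosen [16] applied Ramsey arguments to a related fragment of second-order logic. Our variant controls bag sizes and overlaps separately by means of the duality theorem of Diestel and Oum [3], which refines that of Seymour and Thomas [17]. What we believe to be new is the transfer to entailment in Lemma 4 and the bounds that follow from it.

Infinite chains in the subsumption order are well known [15], and Marquis [13] discusses the difficulties of carrying prime implicates over to first-order logic. We know of no earlier account of their effect on CF-induction, or of the dichotomy in Theorem 5. The comparison of clause lengths in part 3 is Loveland's convention [12]. Our counterexamples do not apply to treatments of consequence finding that adopt it.

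## 6 Conclusion and Future Work

In function-free logic, the characteristic clauses of full clausal theories obey the same width bound as those of Horn theories. For a fixed number of variables, this makes γ-derivability from given characteristic clauses tractable. It also limits what the γ-operator can reach, because reasoning by cases can produce consequences that no characteristic clause subsumes. With ordinary subsumption, bridge formulae are guaranteed exactly when every permitted literal has at most one variable.

The clause built in Lemma 4 is enormous, since it comes from repeated use of the Hales–Jewett theorem. We do not know how large the smallest consequence properly subsuming a wide consequence must be. Also, Theorem 5 classifies production fields rather than individual problems. It remains to find useful classes of background theories for which one can decide whether every permitted consequence is subsumed by a characteristic clause.
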